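# Linear Programs and concavity of the average cost in multichain Markov Decision Processes with a general state space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Linear Program of Hordijk and Kallenberg solves finite average cost Markov Decision Processes (MDP), whatever their chain structure. We determine what becomes of it on an arbitrary measurable state space. Costs are bounded and normalized to $[0,1]$. The action space is finite, or compact with costs continuous and transitions setwise continuous in the action. No recurrence or tightness is assumed.

We first show that the program, with one added slack variable, always computes the closed concave envelope of the optimal average cost, regarded as a function of the one-step cost. We then show that four properties are equivalent: the optimal average cost is concave; the program gives its value for every cost; the program gives the value of every constrained problem that has a strictly feasible policy; every Lagrangian problem reduces to an unconstrained MDP. All four hold as soon as the finite horizon values, or the discounted values, converge for every cost.

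**Keywords:** Multichain Markov Decision Processes, general state space, average cost, constraints, linear programming, Lagrange approach, duality gap.

## INTRODUCTION

Hordijk and Kallenberg [8,9] solved finite average cost MDPs, with or without constraints, by a single Linear Program with two groups of variables. Altman and Spieksma [2] interpreted the second group as a deviation measure, and derived the constrained program from a Lagrange formulation. Their stated motivation was to reach constrained problems with infinitely many states and a general multichain structure. The countable case had been treated only under ergodic assumptions [1].

The program was later extended to countable spaces by Hordijk and Lasserre [10], and to Borel spaces by Hernández-Lerma and González-Hernández [7]. Both papers give sufficient conditions for the absence of a duality gap. For weakly continuous models on compact spaces, Avrachenkov, Gaitsgory and Gamertsfelder [3] showed that the primal and dual values bound the limits of the finite horizon and discounted values. They also showed that a limit which is continuous in the initial state equals the dual value. Yu [17] proved strong duality with constraints, for strictly unbounded costs and under a majorization condition, when the initial distribution is optimized too. To our knowledge, two questions have remained open: what the program computes in general, and exactly when it solves the control problem.

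We answer both questions for bounded costs, when the action space is finite, or compact with the continuity properties of Section 1. The state space and the chain structure are arbitrary.

Our first subject is the value of the program. We add one slack variable, which appears when the deviation measure is cut off at a finite horizon. For costs in $[0,1]$, the resulting value is the smallest upper semicontinuous concave majorant of the optimal average cost (Theorem 6). The duality gap can be made arbitrarily small by raising the cost on a set of states of arbitrarily small measure.

Our second subject is the relation between the Linear Program and the Lagrange approach. Each of them is valid for all costs if and only if the optimal average cost is concave in the cost (Theorem 8). Now any program that minimizes an objective linear in the cost, over a set that does not depend on the cost, has a concave value. Hence, *if any such program represents the optimal average cost for all costs, then ours does*, and it then also gives the value of every strictly feasible constrained problem. Mere convergence of the finite horizon values for every cost has the same consequences (Theorem 9). These results concern values and $\varepsilon$-optimal policies. We do not claim that the infima are attained.

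Several ingredients are borrowed. Reading the second group of variables as a stopping rule goes back to Rost [15], and is used for finite MDPs in [4]. Lemma 4 produces a function of the kind used by Renault and Venel [14] to describe limit values of nonexpansive models. Lemma 5 adapts to controlled processes the use of the Yosida–Hewitt decomposition [16] in the theory of invariant measures (see Neveu [13]). Theorem 6 ends with a gliding hump argument. Without control, Theorem 9 reduces to a classical application of the Vitali–Hahn–Saks theorem (cf. [6]).

Sections 1 and 2 describe the model and the program. Section 3 identifies the value of the program. Section 4 treats constraints and the Lagrange approach, and Section 5 gives consequences and examples.

## 1. MODEL AND ASSUMPTIONS

The *state space* $\mathbf X$ is a measurable space, and the *action space* $\mathbf A$ is a compact metric space. The transition law $P(B\mid x,a)$ is a stochastic kernel. We assume throughout that

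$$a\mapsto P(B\mid x,a)\ \text{ is continuous for every } x \text{ and } B. \tag{1.1}$$

If $\mathbf A$ is finite, this is no restriction. All sets and functions below are measurable.

Let $\mathcal C$ be the space of bounded functions on $\mathbf X\times\mathbf A$ that are continuous in $a$, with the supremum norm. Let $\mathcal C_1$ consist of those with values in $[0,1]$. Functions on $\mathbf X$ are also viewed as functions on $\mathbf X\times \mathbf A$. For bounded $h$ on $\mathbf X$, the function $Ph(x,a):=\int h(y)P(dy\mid x,a)$ belongs to $\mathcal C$. For $c\in\mathcal C_1$ and $B\subset\mathbf X$, the cost raised to one on $B$ is

$$c^B:=\max\{c,1_B\}.$$

For a finite measure $\mu$ on $\mathbf X\times\mathbf A$ we write $|\mu|$ for its mass, $\mu\cdot c$ for an integral, $\hat\mu$ for its marginal on $\mathbf X$, and $\mu P(B):=\mu\cdot P1_B$. The disintegration $\mu(dx,da)=\hat\mu(dx)p^\mu(da\mid x)$ defines a stationary policy $p^\mu$.

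An initial distribution $\beta$ is fixed. Let $U$ be the class of randomized history dependent policies. We may describe a policy with auxiliary random memory, since conditioning on the observed history gives a member of $U$ with the same state-action process $\{(X_t,A_t)\}_{t\ge1}$. The *state-action frequencies*, the average cost and its optimal value are

$$\bar f^T(u):=\frac1T\sum_{t=1}^T P^u\{(X_t,A_t)\in\cdot\},\qquad C(u,c):=\limsup_{T\to\infty}\bar f^T(u)\cdot c,\qquad C(c):=\inf_{u\in U}C(u,c).$$

The function $C(u,\cdot)$ is subadditive. The function $C(\cdot)$ is positively homogeneous and 1-Lipschitz.

To treat finite horizons and discounting together, fix probability vectors $\theta^n=(\theta^n_t)_{t\ge1}$ that are nonincreasing in $t$ and satisfy $\theta_1^n\to0$. Put

$$v_n(c):=\inf_{u\in U}\sum_t\theta^n_t\,E^uc(X_t,A_t),\qquad \bar v(c):=\limsup_{n\to\infty} v_n(c). \tag{1.2}$$

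This covers any sequence of horizons tending to infinity, and any sequence of discount factors tending to one.

Finally, let $a_1,a_2,\dots$ be a dense sequence in $\mathbf A$. Let $u_0$ be the policy that always chooses $a_i$ with probability $2^{-i}$, and define

$$\lambda:=\sum_{t\ge1}2^{-t}P^{u_0}\{X_t\in\cdot\}.$$

**Lemma 1:**

*(i) If $\lambda(N)=0$, then for $\lambda$-almost every $x$ we have $P(N\mid x,a)=0$ for all $a$. Hence $\hat\mu\ll\lambda$ implies $\mu P\ll\lambda$.*

*(ii) For every $t$, $\ \sup_uP^u\{X_t\in B\}\to0$ as $\lambda(B)\to0$.*

The proof is in the Appendix. We denote by $S$ the set of probability measures $z$ on $\mathbf X\times\mathbf A$ with $\hat z=zP$ and $\hat z\ll\lambda$. It may be empty.

## 2. LINEAR PROGRAM FOR A GENERAL STATE SPACE

For a finite signed measure $\eta$ on $\mathbf X$, let $\Pi_\eta$ be the set of triples $(z,\zeta,e)$ of finite nonnegative measures, with $z,\zeta$ on $\mathbf X\times\mathbf A$ and $e$ on $\mathbf X$, such that

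$$\hat z=zP, \tag{2.1.a}$$

$$\hat z+\hat\zeta-\zeta P+e\ \ge\ \eta. \tag{2.1.b}$$

For $c\in\mathcal C_1$ we consider two programs.

**LP:** Minimize $z\cdot c+|e|$ over $(z,\zeta,e)\in\Pi_\beta$.

**DLP:** Maximize $\beta\cdot g$ over bounded functions $g,h$ on $\mathbf X$ such that $g\le Pg$ and $g+h\le c+Ph$ on $\mathbf X\times\mathbf A$.

Their values are denoted by $\Lambda(c)$ and $\Delta(c)$. We write $\Lambda_\eta(c)$ for the value of LP with $\eta$ in place of $\beta$. With $e=0$ and equality in (2.1.b), LP is the classical program, and DLP is its usual dual. Taking total masses in (2.1.b) gives

$$|z|+|e|\ge1\quad\text{on }\Pi_\beta. \tag{2.2}$$

**Remark:** The classical program can be infeasible in the simplest models (see also [18, Example 3.2]). Consider an uncontrolled queue that starts empty. It grows by one with probability $p<1/2$, and with probability $q=1-p$ it shrinks by one or stays empty. Let $\rho=p/q$. Summing the classical equations over the states $0,\dots,y$ gives $p\zeta(y)-q\zeta(y+1)=\rho^{y+1}$. Thus $\rho^{-y}\zeta(y)$ decreases by $1/q$ at each step, and cannot remain nonnegative.

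The deviation measure of [2] shows what to add. Given a policy $u$ and $z\in S$, the finite horizon deviation measure is $\tilde r^T=T^{-1}\sum_{t\le T}t\,(\bar f^t(u)-z)$. Its biased version $\zeta=\tilde r^T+\frac{T+1}{2}z$ is nonnegative and satisfies $\hat\zeta-\zeta P=\beta-\bar f^T(u)P$. So $(z,\zeta,e)\in\Pi_\beta$ with $e=(\bar f^T(u)P-\hat z)^+$. LP charges this error at the highest possible cost.

Conversely, every feasible triple defines a policy.

**Lemma 2:** *Let $\eta\ge0$ and $(z,\zeta,e)\in\Pi_\eta$.*

*(i) The process with initial measure $\eta$ and policy $p^\zeta$ can be stopped at an almost surely finite randomized stopping time $\tau$, and declared "settled" or "unsettled", so that the distribution of $X_\tau$ is at most $\hat z$ on the first event and at most $e$ on the second.*

*(ii) If $\eta=\beta$, the policy $u$ that switches from $p^\zeta$ to $p^z$ at time $\tau$ satisfies $C(u,c)\le z\cdot c+|e|$ for all $c\in\mathcal C_1$.*

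*(iii) If $\eta\ll\lambda$, then $\Pi_\eta$ contains a triple $(z',\zeta',e')\le(z,\zeta,e)$ with $\hat z',\hat\zeta',e'\ll\lambda$. We call such a triple regular.*

**Proof:** (i) Put $\rho=\hat z+e+\hat\zeta$, so that $\rho\ge\eta+\zeta P$. Let $s_z,s_e,s_\zeta$ be nonnegative densities of the three terms with respect to $\rho$, with sum one everywhere. In state $x$, stop as settled with probability $s_z(x)$, stop as unsettled with probability $s_e(x)$, and otherwise act according to $p^\zeta$.

Let $\rho_t$ be the distribution of $X_t$ on $\{\tau\ge t\}$. Then $\rho_1=\eta$ and $\rho_{t+1}=\rho_tQ$, where

$$Q(x,\cdot)=s_\zeta(x)\int P(\cdot\mid x,a)\,p^\zeta(da\mid x).$$

Since $\eta+\rho Q=\eta+\zeta P\le\rho$, induction gives $\sum_{t\le T}\rho_t\le\rho$ for all $T$. Hence $\tau$ is finite almost surely. The two stopped distributions are at most $s_z\rho=\hat z$ and $s_e\rho=e$.

(ii) Let $\psi(x)\in[0,1]$ be the expectation of $\limsup_T T^{-1}\sum_{t\le T}c(X_t,A_t)$ under $p^z$ from state $x$. The measure $\hat z$ is invariant under $p^z$, so Birkhoff's theorem gives $\hat z\cdot\psi=z\cdot c$. By Fatou's lemma and (i),

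$$C(u,c)\le E^u\psi(X_\tau)\le z\cdot c+|e|.$$

(iii) Let $N$ be a $\lambda$-null set carrying the singular parts of $\hat z,\hat\zeta,e$. Obtain $z',\zeta',e'$ by deleting the states in $N$. By Lemma 1, $z'P$ and $\zeta'P$ vanish on $N$. As $z'P\le\hat z$, we get $z'P\le\hat z'$, and equality holds because the masses agree. Restricting $\hat z+\hat\zeta+e\ge\eta+\zeta'P$ to the complement of $N$ gives (2.1.b). ■

The next bounds correspond to those of [3].

**Lemma 3:** *For $c\in\mathcal C_1$,*

$$\Delta(c)\le\liminf_n v_n(c)\le\bar v(c)\le C(c)\le\Lambda(c).$$

**Proof:** Let $(g,h)$ be feasible for DLP. Under any policy $E^ug(X_t)$ is nondecreasing in $t$, so

$$E^uc(X_t,A_t)\ge\beta\cdot g+E^uh(X_t)-E^uh(X_{t+1}).$$

Summation by parts gives $v_n(c)\ge\beta\cdot g-2\theta_1^n\|h\|$, which proves the first inequality. Next,

$$\sum_t\theta_t^nE^uc(X_t,A_t)=\sum_TT(\theta^n_T-\theta^n_{T+1})\,\bar f^T(u)\cdot c. \tag{2.3}$$

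The right side is a convex combination in which the indices $T\le N$ have total weight at most $N\theta_1^n$. This proves the third inequality. The last one follows from Lemma 2(ii). ■

## 3. THE VALUE OF THE LINEAR PROGRAM

We construct the two dual variables in turn. The first always exists.

**Lemma 4:** *Let $c\in\mathcal C_1$, and let $\eta\ll\lambda$ be a finite nonnegative measure. There is $g:\mathbf X\to[0,1]$ such that $\eta\cdot g=\Lambda_\eta(c)$, $\ g\le Pg$ everywhere, and*

$$z\cdot g\le z\cdot c\qquad\text{for all }z\in S. \tag{3.1}$$

**Proof:** Identify $L^1(\lambda)$ with the finite signed measures $\xi\ll\lambda$. The function $\xi\mapsto\Lambda_\xi(c)$ is sublinear, and $0\le\Lambda_\xi(c)\le|\xi^+|$. By the Hahn–Banach theorem there is $g\in L^\infty(\lambda)$ with

$$\xi\cdot g\le\Lambda_\xi(c)\ \text{ for all }\xi,\qquad\eta\cdot g=\Lambda_\eta(c).$$

The bound by $|\xi^+|$ lets us choose a version with $0\le g\le1$. For $z\in S$ we have $(z,0,0)\in\Pi_{\hat z}$, which gives (3.1).

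Now take $\zeta=\lambda|_B\otimes\delta_{a_i}$ and $\xi=\hat\zeta-\zeta P$. Then $\xi\ll\lambda$ and $(0,\zeta,0)\in\Pi_\xi$. Hence $\int_B[g-Pg(\cdot,a_i)]\,d\lambda\le0$ for all $B$ and $i$. By continuity in $a$, we have $g(x)\le Pg(x,a)$ for all $a$ and all $x$ outside a null set $N_0$.

Put $N_{k+1}=N_k\cup\{x:\max_aP(N_k\mid x,a)>0\}$. By Lemma 1, $N=\bigcup_kN_k$ is null, and it cannot be entered from its complement. Redefining $g=0$ on $N$ gives $g\le Pg$ everywhere. ■

The second dual variable need not exist. The main step is to show that it can be found after a change of the cost on a small set.

**Lemma 5:** *Let $c\in\mathcal C_1$, and let $g:\mathbf X\to[0,1]$ satisfy (3.1). For every $\varepsilon>0$ there are a set $B$ with $\lambda(B)\le\varepsilon$ and a bounded function $h$ such that*

$$g-2\varepsilon+h\le c^B+Ph\qquad\text{on }\mathbf X\times\mathbf A. \tag{3.2}$$

**Proof:** Let $\mathcal D\subset\mathcal C$ be the convex set of functions

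$$c+(1-c)\phi-g+Ph-h,$$

where $h$ is bounded, $\phi:\mathbf X\to[0,1]$ and $\lambda\cdot\phi\le\varepsilon^2$. If some member of $\mathcal D$ is at least $-\varepsilon$ everywhere, then $B=\{\phi>\varepsilon\}$ satisfies $\lambda(B)\le\varepsilon$ and (3.2).

Suppose there is no such member. Then a nonzero continuous linear functional $m$ separates $\mathcal D$ from the open convex set $\{f\in\mathcal C:\inf f>-\varepsilon\}$, with the smaller values on $\mathcal D$. The open set is stable under addition of nonnegative functions, so $m$ is positive. Normalize $m(1)=1$. Then $m\le-\varepsilon$ on $\mathcal D$. Since $h$ ranges over a linear space, we obtain

$$m(Ph)=m(h)\ \text{ for all bounded }h,\qquad m(c^B-g)\le-\varepsilon\ \text{ if }\lambda(B)\le\varepsilon^2. \tag{3.3}$$

We extract a countably additive part of $m$. Let

$$\kappa=\lim_{\delta\downarrow0}\ \sup_{\lambda(B)\le\delta}m(1_B).$$

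Choose sets $B_i'$ with $\lambda(B'_i)\le2^{-i}$ and $m(1_{B_i'})\ge\kappa-2^{-i}$, and put $B_j=\bigcup_{i\ge j}B_i'$. Then $\lambda(B_j)\downarrow0$ and $m(1_{B_j})\downarrow\kappa$. Define

$$Z(f)=\lim_j m(f\,1_{\mathbf X\setminus B_j}),\qquad f\in\mathcal C.$$

For $f\ge0$ the limit is increasing, and $0\le Z(f)\le m(f)$. If $\lambda(E_i)\to0$, the definition of $\kappa$ gives

$$Z(1_{E_i})\le m(1_{E_i\cup B_i})-\kappa\to0. \tag{3.4}$$

Let $f_i\in\mathcal C$ decrease pointwise to zero, and let $\delta>0$. By Dini's theorem, the sets $E_i=\{x:\max_af_i(x,a)>\delta\}$ decrease to the empty set. Since $Z(f_i)\le\delta+\|f_1\|Z(1_{E_i})$, it follows from (3.4) that $Z(f_i)\to0$.

We now use the Daniell–Stone theorem [5, Theorem 4.5.2]: a positive linear functional with this continuity property, on a vector lattice of functions containing the constants, is the integral for a measure on the generated $\sigma$-field. Thus $Z(f)=z\cdot f$ for a finite measure $z$ on $\mathbf X\times\mathbf A$. By (3.4), $\hat z\ll\lambda$.

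For any $E\subset\mathbf X$, the first part of (3.3) gives

$$zP(E\setminus B_j)\le m(P1_{E\setminus B_j})=m(1_{E\setminus B_j})\le\hat z(E).$$

By Lemma 1, $zP(B_j)\to0$. Hence $zP\le\hat z$, and equality holds because the masses agree. So $z$ is zero or a positive multiple of a member of $S$, and $z\cdot(c-g)\ge0$ by (3.1).

Finally, $c^{B_j}-g=1-g\ge0$ on $B_j$. For large $j$, the second part of (3.3) therefore gives

$$-\varepsilon\ \ge\ m(c^{B_j}-g)\ \ge\ m\big((c-g)1_{\mathbf X\setminus B_j}\big).$$

The right side tends to $z\cdot(c-g)\ge0$, a contradiction. ■

**Theorem 6:** *In every model of Section 1, the following hold for each $c\in\mathcal C_1$.*

*(i)* $\displaystyle\Lambda(c)=\lim_{\varepsilon\downarrow0}\sup_{\lambda(B)\le\varepsilon}\Delta(c^B)=\lim_{\varepsilon\downarrow0}\sup_{\lambda(B)\le\varepsilon}C(c^B).$

*(ii) There are pairwise disjoint sets $G_1,G_2,\dots$ such that*

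$$C(c^{G_j})\ge\bar v(c^{G_j})\ge\Lambda(c)\qquad\text{for every }j.$$

*(iii) $\Lambda$ is the smallest concave function on $\mathcal C_1$ that is upper semicontinuous in the supremum norm and majorizes $C$. The same is true with $\bar v$ in place of $C$.*

*(iv) $C(c)=\Lambda(c)$ if and only if $\limsup_jC(c_j)\le C(c)$ for every sequence $c_j\in\mathcal C_1$ that converges pointwise to $c$.*

**Proof:** (i) Take $g$ from Lemma 4 with $\eta=\beta$, and then $B$ and $h$ from Lemma 5. The pair $(g-2\varepsilon,h)$ is feasible for DLP with cost $c^B$. So for every $\varepsilon>0$ there is $B$ with

$$\lambda(B)\le\varepsilon,\qquad\Delta(c^B)\ge\Lambda(c)-2\varepsilon. \tag{3.5}$$

In the other direction, every regular triple in $\Pi_\beta$ satisfies

$$\Delta(c^B)\le C(c^B)\le z\cdot c+|e|+\hat z(B),$$

and $\hat z(B)\to0$ as $\lambda(B)\to0$. By Lemma 2(iii), regular triples suffice in LP.

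(ii) We choose sets $B_i$ and integers $n_1<n_2<\cdots$ recursively. Suppose that $n_1,\dots,n_{i-1}$ are known. By Lemma 1(ii) and the summability of the weights, there is $0<\varepsilon_i\le2^{-i}$ such that $\lambda(B)\le\varepsilon_i$ implies

$$\sup_u\sum_t\theta_t^{n_l}P^u\{X_t\in B\}\le2^{-i}\qquad\text{for all }l<i. \tag{3.6}$$

Take $B_i$ from (3.5) with $\varepsilon=\varepsilon_i$. By Lemma 3 there is $n_i>n_{i-1}$ with $v_{n_i}(c^{B_i})\ge\Lambda(c)-3\cdot2^{-i}$.

The sets $D_i=B_i\setminus\bigcup_{l>i}B_l$ are pairwise disjoint, and $c^{D_i}\ge c^{B_i}-\sum_{l>i}1_{B_l}$. Applying (3.6) to each later set $B_l$, we obtain

$$v_{n_i}(c^{D_i})\ge\Lambda(c)-4\cdot2^{-i}.$$

Split the positive integers into infinitely many infinite classes $I_1,I_2,\dots$, and put $G_j=\bigcup_{i\in I_j}D_i$. Since $c^{G_j}\ge c^{D_i}$ for infinitely many $i$, we get $\bar v(c^{G_j})\ge\Lambda(c)$. Lemma 3 gives the other inequality.

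(iii) $\Lambda$ is an infimum of affine functions of $c$. By dominated convergence, each of them is continuous along pointwise convergent sequences in $\mathcal C_1$. So $\Lambda$ is concave and upper semicontinuous along such sequences, and in particular in norm. By Lemma 3, $\Lambda\ge C\ge\bar v$.

Let $F\ge\bar v$ be any concave function that is upper semicontinuous in norm. Put $c_M=M^{-1}\sum_{j\le M}c^{G_j}$. By (ii) and concavity, $F(c_M)\ge\Lambda(c)$. Since the $G_j$ are disjoint, $\|c_M-c\|\le1/M$. Hence $F(c)\ge\Lambda(c)$, which proves both assertions.

(iv) If $C(c)=\Lambda(c)$, then $\limsup_j C(c_j)\le\limsup_j\Lambda(c_j)\le C(c)$. For the converse, apply the condition to $c_j=c^{G_j}$, and use (ii) and Lemma 3. ■

**Remark:** If $\mathbf X$ is finite, all but finitely many $G_j$ are empty. Part (ii) then gives $C=\Lambda$, in agreement with [8].

## 4. LINEAR PROGRAM AND LAGRANGE APPROACH FOR CONSTRAINED MDPs

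Let $K\ge0$, let $d^0=c,d^1,\dots,d^K$ belong to $\mathcal C_1$, and let $V_1,\dots,V_K$ be real numbers.

**COP:** Minimize $C(u,c)$ over $u\in U$, subject to $C(u,d^k)\le V_k$ for $k=1,\dots,K$.

**LPC:** Minimize $z\cdot c+|e|$ over $(z,\zeta,e)\in\Pi_\beta$, subject to $z\cdot d^k+|e|\le V_k$ for $k=1,\dots,K$.

A problem is *strictly feasible* if its $K$ inequalities can be satisfied strictly and simultaneously. An infeasible problem has value $+\infty$. By Lemma 2(ii), a feasible triple for LPC yields a feasible policy for COP whose cost is no larger. We first identify the value of LPC in general.

**Theorem 7:** *In the model of Section 1, suppose that LPC is strictly feasible. Its value is the largest possible upper limit of the values of COP along sequences of cost vectors in $\mathcal C_1^{K+1}$ that converge pointwise to $(d^0,\dots,d^K)$, the bounds $V_k$ being fixed.*

**Proof:** Denote the value by $\Lambda^*$. By taking convex combinations, we can approach $\Lambda^*$ with strictly feasible triples. Along any sequence as in the statement, such a triple is eventually feasible, and its objective converges. So the upper limit is at most $\Lambda^*$.

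The set

$$\mathcal Y=\big\{(z\cdot d^k+|e|)_{k=0}^K:(z,\zeta,e)\in\Pi_\beta\big\}+\mathbb R_+^{K+1}$$

is convex. By strict feasibility there are multipliers $\nu_1,\dots,\nu_K\ge0$ with $y_0+\sum_k\nu_k(y_k-V_k)\ge\Lambda^*$ for all $y\in\mathcal Y$. With $s=1+\sum_k\nu_k$ and $d=(c+\sum_k\nu_kd^k)/s$, this reads

$$s\Lambda(d)-\sum_k\nu_kV_k\ge\Lambda^*. \tag{4.1}$$

Take the sets $G_j$ of Theorem 6(ii) for the cost $d$, and raise all $K+1$ costs to one on $G_j$. These cost vectors converge pointwise to the given one. If $u$ is feasible for the $j$-th problem, subadditivity and (4.1) give

$$C(u,c^{G_j})\ge s\,C(u,d^{G_j})-\sum_k\nu_kV_k\ge\Lambda^*. \qquad ■$$

The derivation in [2, Section 5] rests on two steps. One restricts attention to policies whose frequencies converge, and one identifies the minimization of the Lagrangian with an unconstrained MDP. The next theorem shows that each step is equivalent to the validity of the Linear Program.

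Let $U^*$ be the class of policies $u$ for which there is a probability measure $z$ with $\bar f^T(u)\cdot f\to z\cdot f$ for all $f\in\mathcal C$. Taking $f=Ph-h$ and using Lemma 1, we see that this $z$ belongs to $S$.

**Theorem 8:** *For the model of Section 1, the following are equivalent.*

*(a) $C$ is concave on $\mathcal C_1$.*

*(b) $C(c)=\Lambda(c)$ for every $c\in\mathcal C_1$.*

*(c) Every strictly feasible COP with costs in $\mathcal C_1$ has the same value as its LPC.*

*(d) For all $K$, all $c,d^1,\dots,d^K\in\mathcal C_1$ and all $\nu_1,\dots,\nu_K\ge0$,*

$$\inf_{u\in U}\Big[C(u,c)+\sum_k\nu_kC(u,d^k)\Big]=C\Big(c+\sum_k\nu_kd^k\Big).$$

*(e) $C(c)=\inf_{u\in U^*}C(u,c)$ for every $c\in\mathcal C_1$.*

*(f) $S$ is not empty, and $C(c)\ge\inf_{z\in S}z\cdot c$ for every $c\in\mathcal C_1$.*

*If $\mathbf A$ is finite, they are also equivalent to a condition that involves no costs:*

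*(g) For every $u\in U$, every $N$ and every $\varepsilon>0$, some convex combination of the frequencies $\bar f^T(u)$, $T\ge N$, is within $\varepsilon$ of a member of $S$ in total variation.*

**Proof:** (a) ⇒ (b). The function $C$ is Lipschitz, so Theorem 6(iii) applies to $C$ itself.

(b) ⇒ (e). We first show that the slack can be made small from every absolutely continuous initial measure:

$$\Lambda_\eta(0)=0\qquad\text{for every finite nonnegative }\eta\ll\lambda. \tag{4.2}$$

Take $g$ from Lemma 4 for $\eta$ and the zero cost. Then $z\cdot g=0$ for all $z\in S$. By Lemma 2(iii) and (2.2), $\Lambda(1-g)\ge1$. So (b) gives $C(u_0,1-g)=1$. The sequence $E^{u_0}g(X_t)$ is nonnegative and nondecreasing, and must therefore vanish identically. Hence $\lambda\cdot g=0$, and $\Lambda_\eta(0)=\eta\cdot g=0$.

Let $(z_1,\zeta_1,e_1)\in\Pi_\beta$ be regular. By (4.2), choose recursively regular triples

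$$(z_{i+1},\zeta_{i+1},e_{i+1})\in\Pi_{e_i},\qquad|e_{i+1}|\le2^{-i}.$$

Define a policy $u$ in rounds. Round $i$ uses the stopping rule of Lemma 2(i) for the $i$-th triple. If the round ends settled, follow $p^{z_i}$ forever. If it ends unsettled, start round $i+1$ at once from the current state.

By induction, the distribution at the start of round $i+1$ is at most $e_i$, so that the next triple is feasible for it. Since $|e_i|\to0$, the process settles almost surely after finitely many rounds. The policy may be arbitrary on the remaining null event.

The distribution at settlement in round $i$ is at most $\hat z_i$. By Birkhoff's theorem, the time averages of each $f\in\mathcal C$ therefore converge almost surely. Let $L_i(f)$ be the expectation of this limit on the event of settlement in round $i$. The functional $L_i$ is linear, and $0\le L_i(f)\le z_i\cdot f$ for $f\ge0$. By the Daniell–Stone theorem it is a measure. Bounded convergence gives $\bar f^T(u)\cdot f\to\sum_iL_i(f)$, so $u\in U^*$. Moreover, $C(u,c)\le z_1\cdot c+|e_1|$. Taking the infimum over the first triple proves (e).

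(e) ⇒ (d). The left side of (d) is at least the right side, by subadditivity. For $u\in U^*$ the function $C(u,\cdot)$ is linear. So (e) and homogeneity give the reverse inequality.

(d) ⇒ (a). From (d) we get $C(c+\nu d^1)\ge C(c)+\nu C(d^1)$ for all $\nu\ge0$. Together with homogeneity, this is concavity.

(b) ⇒ (c). For a policy $u$, put $y(u)=(C(u,d^k))_{k=0}^K$. For every probability vector $w=(w_0,\dots,w_K)$,

$$w\cdot y(u)\ge C\Big(\sum_kw_kd^k\Big)=\Lambda\Big(\sum_kw_kd^k\Big)=\inf_{y\in\mathcal Y}w\cdot y. \tag{4.3}$$

By separation in $\mathbb R^{K+1}$, $y(u)$ belongs to the closure of $\mathcal Y$.

Let $u$ be feasible, let $u'$ be strictly feasible, and let $0<\delta<1$. The point $(1-\delta)y(u)+\delta y(u')$ lies in that closure and satisfies the constraints strictly. So LPC is strictly feasible, with value at most $(1-\delta)C(u,c)+\delta$. Let $\delta\downarrow0$ and take the infimum over $u$. Lemma 2(ii) gives the reverse inequality.

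(c) ⇒ (b). Take $K=0$.

(e) ⇒ (f). The limiting frequency of a policy in $U^*$ belongs to $S$.

(f) ⇒ (b). Take $g$ from Lemma 4 for $c$ and $\beta$. Apply (f) to the cost $(1+c-g)/2\in\mathcal C_1$. By (3.1), every policy satisfies $\limsup_T\bar f^T(u)\cdot(c-g)\ge0$. Since $\bar f^T(u)\cdot g\ge\beta\cdot g=\Lambda(c)$ for all $T$, we obtain $C(u,c)\ge\Lambda(c)$.

(f) ⇔ (g). Let $\mathbf A$ be finite. Both conditions fail if $S$ is empty, so assume it is not. The set $S$ and all frequencies lie in $L^1(\lambda\otimes\text{counting measure})$, whose continuous linear functionals are given by members of $\mathcal C$.

Thus $S$ is at positive distance from the convex hull of $\{\bar f^T(u):T\ge N\}$ if and only if some $c\in\mathcal C$ satisfies

$$\sup_{T\ge N}\bar f^T(u)\cdot c<\inf_{z\in S}z\cdot c.$$

All these measures have mass one, so $c$ can be taken in $\mathcal C_1$. Such $u$, $N$ and $c$ exist exactly when (f) fails. ■

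**Remark:** Under these conditions, the value of a strictly feasible COP equals

$$\max_{\nu\ge0}\Big[C\Big(c+\sum_k\nu_kd^k\Big)-\sum_k\nu_kV_k\Big].$$

Indeed, each bracket is a lower bound by subadditivity, and the multipliers in (4.1) attain the value. By Lemma 2(ii), for each $\varepsilon>0$ there is a feasible $\varepsilon$-optimal policy that switches once between two stationary policies.

## 5. CONSEQUENCES AND EXAMPLES

### 5.1. Convergence of finite horizon and discounted values

For a single cost in dynamic programming, the finite horizon and discounted values may converge to different limits [11]. Even when they converge uniformly, the limit may differ from the optimal average cost [12]. In our model, convergence for all costs excludes both phenomena, and it is needed only at the given initial distribution.

**Theorem 9:** *In the model of Section 1, suppose that the values $v_n(c)$ in (1.2) converge for every $c\in\mathcal C_1$. Then*

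$$\lim_nv_n(c)=C(c)=\Lambda(c)\qquad\text{for every }c\in\mathcal C_1,$$

*and properties (a)–(f) of Theorem 8 hold. For each $c\in\mathcal C_1$ and $\varepsilon>0$, one policy is $\varepsilon$-optimal both for the average cost and for all the problems (1.2) with $n$ large enough.*

**Proof:** Each $v_n$ is an infimum of linear functionals of norm one, so it is concave and 1-Lipschitz. The limit $\bar v$ has the same properties. Theorem 6(iii) gives $\bar v=\Lambda$, and Lemma 3 then gives $C=\Lambda$. By (2.3), any policy with $C(u,c)<C(c)+\varepsilon$ has the last property. ■

### 5.2. Sufficient conditions

**Corollary 10:** *In the model of Section 1, properties (a)–(f) hold in each of the following cases.*

*(i) For every policy $u$ and all sets $B_j\downarrow\emptyset$, $\ \lim_j\liminf_T\bar f^T(u)\cdot1_{B_j}=0$.*

*(ii) There is a reset action $a^*$, with $P(\cdot\mid x,a^*)=\beta$ for all $x$.*

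**Proof:** (i) Take sets $B_i'$ from (3.5) with $\varepsilon=2^{-i}$, and put $B_j=\bigcup_{i\ge j}B'_i$. Since $\Delta$ is monotone, $\Delta(c^{B_j})\ge\Lambda(c)$. Lemma 3, with finite horizon weights, gives $\liminf_T\bar f^T(u)\cdot c^{B_j}\ge\Lambda(c)$. Therefore

$$C(u,c)\ge\Lambda(c)-\liminf_T\bar f^T(u)\cdot1_{B_j}.$$

The intersection of the $B_j$ is $\lambda$-null, so removing it changes no frequency. Letting $j\to\infty$ proves (b).

(ii) Let $\mu$ be the distribution of $X_{T+1}$ under $u$. Then

$$\frac{T\bar f^T(u)+\mu\otimes\delta_{a^*}}{T+1}\in S,$$

and letting $T\to\infty$ proves (f). ■

For countable $\mathbf X$, case (i) holds if the frequencies of each policy are tight along some subsequence. For bounded costs, this gives the constrained Linear Program sought in [2], with no unichain assumption and with any number of recurrent classes. Case (ii) shows that tightness is not necessary, since the other actions may drive the process to infinity.

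### 5.3. A model that no Linear Program represents

Let $\mathbf X=\{0,1,\dots\}$ and $\beta=\delta_0$. One action moves a step up and costs $0$. The other moves a step down, or stays at $0$, and costs $1$. Always moving up gives $C(c)=0$.

Under (2.1.a), the upward and downward flows between neighbouring states are equal, so $z\cdot c\ge|z|/2$. By (2.2), $\Lambda(c)\ge1/2$. Theorem 8 shows that $C$ is not concave. In this model, therefore, $C$ is not an infimum of affine functions of the cost. Neither extra variables, nor a compactification, nor finitely additive measures can give such a representation.

### 5.4. Compactness of the action space cannot be dropped

Let $\mathbf X=\{1,2\}$, $\mathbf A=\{1,2,\dots\}$ and $\beta=\delta_1$. State 2 is absorbing. In state 1, action $k$ leads to state 2 with probability $2^{-k}$.

Each fixed action has limiting frequency zero in state 1. On the other hand, an increasing sequence of large actions keeps the process there forever with probability close to one. It follows that

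$$C(c)=\min\Big\{\liminf_k c(1,k),\ \inf_kc(2,k)\Big\},$$

which is concave. However, every $z$ satisfying (2.1.a) is carried by state 2. For $c=1_{\{2\}}$ we thus have $C(c)=0$ and $\Lambda(c)=1$.

## APPENDIX

**Proof of Lemma 1.**

(i) The definition of $\lambda$ gives

$$\sum_i2^{-i}\int P(N\mid x,a_i)\,\lambda(dx)\le2\lambda(N)=0.$$

So for almost every $x$ we have $P(N\mid x,a_i)=0$ for all $i$. By (1.1), this extends to all actions.

(ii) Put $Rf(x)=\max_aPf(x,a)=\sup_iPf(x,a_i)$. Successive conditioning gives $P^u\{X_t\in B\}\le\beta\cdot R^{t-1}1_B$ for every policy $u$.

Suppose that $f_j:\mathbf X\to[0,1]$ decrease pointwise and tend to zero $\lambda$-almost everywhere. By (i), for almost every $x$ the continuous functions $Pf_j(x,\cdot)$ decrease to zero on $\mathbf A$. By Dini's theorem, $Rf_j$ also decreases to zero almost everywhere. Iterating, and using $\beta\le2\lambda$, we get $\beta\cdot R^{t-1}f_j\to0$.

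If (ii) failed, there would be sets $B_i$ with $\lambda(B_i)\le2^{-i}$ and $\inf_i\beta\cdot R^{t-1}1_{B_i}>0$. Taking for $f_j$ the indicator of $\bigcup_{i\ge j}B_i$ gives a contradiction. ■
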